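# A Short Proof of Finite Termination for Weakly Sharp Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Matsushita and Xu gave three sufficient conditions for the finite termination of a feasible sequence whose projected residual tends to zero. Their theorem concerns a variational inequality with a continuous mapping and a weakly sharp solution set in a smooth, strictly convex and reflexive Banach space. We prove it in full by one short argument, which needs no formula for the norm of the residual. As an application, we show that for a continuous monotone mapping with a weakly sharp solution set, the proximal point algorithm with parameters bounded away from zero terminates finitely, provided that the space and its dual have Fréchet differentiable norms. This application assumes neither paramonotonicity nor strong convergence.

**Keywords** Variational inequality · Weak sharpness · Finite termination · Proximal point algorithm · Generalized projection · Banach space

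**Mathematics Subject Classifications (2020)** 49J40 · 47J20 · 47J25 · 47H05

## 1 Introduction

Let $C$ be a closed convex subset of a real Banach space $E$ and let $F$ map $C$ into the dual space $E^*$. We consider the problem of finding $z\in C$ with

$$\langle y-z,F(z)\rangle\ge 0\quad\text{for all } y\in C. \tag{1}$$

Its solution set $S$ is assumed nonempty. Our subject is finite termination, that is, the property that the iterates of an algorithm belong to $S$ from some index on.

Burke and Ferris [4] related finite termination in convex programming to weak sharp minima. Patriksson [14] and Marcotte and Zhu [10] carried this notion over to (1), and further termination results were obtained by Xiu and Zhang [20] and Zhou and Wang [21]. Hu and Song [7] formulated weak sharpness in Banach spaces. In that setting Matsushita and Xu [12, Theorem 1] proved that a feasible sequence with vanishing projected residual terminates finitely under any one of three additional conditions. They applied this to the proximal point algorithm [11, 17], assuming that $F$ is paramonotone or that the iterates converge strongly. They later treated monotone mappings in Hilbert spaces without the strong convergence assumption [13].

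The proof in [12] first extends to Banach spaces a formula of Calamai and Moré [5], which expresses the norm of the residual as a maximum over tangent directions. It then characterizes $S$ for paramonotone mappings, and finally reaches a contradiction by a separate estimate in each of the three cases. Al-Homidan, Ansari and Nguyen [2, Theorem 4.2] give a shorter argument for monotone mappings in Hilbert spaces. It quotes the same formula, and it uses a sharpness constant common to all solutions, which weak sharpness does not provide in general (Example 1). In $\mathbf R^n$, Wang, Zhao, Song and Hu [19] unify several termination criteria by means of an auxiliary set-valued mapping.

The purpose of this paper is to give a simpler proof of [12, Theorem 1] under its original hypotheses. We insert a single test vector into the inequality that defines the residual. This shows that the displacement of the iterate from $S$, viewed as a linear functional, attains its maximum over a certain cone at an interior point, and so is zero. The three cases are treated together, and no norm formula, sharpness constant or subsequence is needed. Two ingredients come from earlier work: the displacement from $S$ is also the direction used in [12], and the idea of following the normal component of $-F(x_n)$ into the interior of the cone goes back to the Euclidean argument of [4].

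We also give direct proofs of the two applications in [12]. For the proximal point algorithm with a continuous monotone mapping, both additional assumptions of [12, Theorem 2] turn out to be unnecessary. It is also enough that $E$ and $E^*$ have Fréchet differentiable norms.

Section 2 fixes the notation. Section 3 contains two lemmas for the applications. Section 4 proves the main theorem without using them, and Section 5 deals with the proximal point algorithm.

## 2 Definitions and Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive. The duality mapping $J:E\to E^*$, determined by $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, is then an odd bijection. Its inverse is the duality mapping $J^*$ of $E^*$. We recall the following standard facts (see [6, 18]).

1. If the norm of $E$ is Fréchet differentiable, then $J$ is norm-to-norm continuous.
2. If the norm of $E^*$ is Fréchet differentiable, then $E$ is automatically strictly convex and reflexive, and $\|\cdot\|^2$ has Fréchet derivative $2J^*$ on $E^*$.
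3. If $E$ is uniformly convex and uniformly smooth, then both norms are Fréchet differentiable.

Put $\phi(x,y):=\|x\|^2-2\langle x,J(y)\rangle+\|y\|^2$. Direct from the definition, for all $x,y,z\in E$,

$$\phi(x,y)\ge(\|x\|-\|y\|)^2, \tag{2}$$

$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,J(x)-J(y)\rangle, \tag{3}$$

$$|\phi(y,x)-\phi(z,x)|\le(\|y\|+\|z\|+2\|x\|)\,\|y-z\|. \tag{4}$$

Let $D\subset E$ be nonempty, closed and convex. The metric projection $P_D(x)$ and the generalized projection $\Pi_D(x)$ are the unique minimizers over $D$ of $\|\cdot-x\|$ and $\phi(\cdot,x)$, respectively. They are characterized by the first-order optimality conditions (see [1])

$$\langle y-P_D(x),J(x-P_D(x))\rangle\le0\quad\text{for all }y\in D, \tag{5}$$

$$\langle y-\Pi_D(x),J(x)-J(\Pi_D(x))\rangle\le0\quad\text{for all }y\in D. \tag{6}$$

For $A\subset E$, let $A^\circ:=\{g\in E^*:\langle a,g\rangle\le 0\text{ for all }a\in A\}$. For $x\in D$, the tangent cone $T_D(x)$ is the closed convex cone generated by $D-x$, and the normal cone is $N_D(x):=T_D(x)^\circ=(D-x)^\circ$. The *projected residual* at $x\in C$ is

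$$p(x):=\Pi_{T_C(x)}(-J^*F(x)).$$

In this case (6) reads

$$\langle v-p(x),F(x)+J(p(x))\rangle\ge0\quad\text{for all }v\in T_C(x). \tag{7}$$

The mapping $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge0$ for all $x,y\in C$. It is *paramonotone* if, in addition, equality holds only when $F(x)=F(y)$.

If $F$ is continuous, then $S$ is closed. If $F$ is also monotone, then $S$ is convex, because of Minty's identity

$$S=\{z\in C:\langle y-z,F(y)\rangle\ge0\text{ for all }y\in C\}.$$

Here "$\subset$" follows from monotonicity. For "$\supset$", replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$.

## 3 Lemmas

Both lemmas are elementary and essentially known. The first is the easy half of the description of $\|p(x)\|$ as the distance from $-F(x)$ to $N_C(x)$.

**Lemma 1** *If $x\in C$ and $e\in F(x)+N_C(x)$, then $\|p(x)\|\le\|e\|$.*

*Proof* Write $p=p(x)$. Taking $v=0$ in (7) and using $\langle p,e-F(x)\rangle\le0$, we get
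$$\|p\|^2\le-\langle p,F(x)\rangle\le-\langle p,e\rangle\le\|p\|\,\|e\|.\qquad\square$$

The second is a form of Šmulyan's differentiability criterion. For uniformly convex spaces, compare [9].

**Lemma 2** *Suppose that the norm of $E^*$ is Fréchet differentiable. If $\phi(y_n,y)\to0$, then $y_n\to y$ strongly.*

*Proof* For $h\in E^*$ put $R(h):=\|J(y)+h\|^2-\|y\|^2-2\langle y,h\rangle$, so that $R(h)=o(\|h\|)$. We have
$$0\le\|y_n\|^2-2\langle y_n,J(y)+h\rangle+\|J(y)+h\|^2=\phi(y_n,y)-2\langle y_n-y,h\rangle+R(h).$$
Hence $2t\|y_n-y\|\le\phi(y_n,y)+\sup_{\|h\|\le t}R(h)$ for every $t>0$. Let $n\to\infty$, divide by $t$, and let $t\downarrow0$. $\square$

## 4 Main Result

Put
$$K:=\bigcap_{z\in S}\big(T_C(z)\cap J^*N_S(z)\big)^\circ\subset E^*.$$
As in [7, 12], the set $S$ is called *weakly sharp* if

$$-F(z)\in\operatorname{int}K\quad\text{for all }z\in S. \tag{8}$$

**Theorem 1** (Matsushita–Xu [12, Theorem 1]) *Let $F:C\to E^*$ be continuous, let (8) hold, and let $\{x_n\}\subset C$ satisfy $p(x_n)\to0$ strongly. Assume one of the following:*

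(i) *$F$ is paramonotone;*

(ii) *$F$ is monotone and $\{P_S(x_n)\}$ converges strongly to a point of $S$;*

(iii) *$S$ is convex and $\{x_n\}$ converges strongly to a point of $S$.*

*Then $x_n\in S$ for all sufficiently large $n$.*

*Proof* In each case $S$ is closed and convex. For $x\in C$, the vector $x-P_S(x)$ lies in $T_C(P_S(x))$ and, by (5), in $J^*N_S(P_S(x))$. Hence

$$\langle x-P_S(x),g\rangle\le0\quad\text{for all }x\in C,\ g\in K. \tag{9}$$

Let $w_n:=P_S(x_n)$ in cases (i) and (ii), and $w_n:=x_n$ in case (iii). Put
$$p_n:=p(x_n),\qquad d_n:=x_n-P_S(x_n),\qquad g_n:=-F(w_n)-J(p_n).$$
The convex cone $T_C(x_n)$ contains $p_n$ and $-d_n$, so we may take $v=p_n-d_n$ in (7). Together with monotonicity, which is not needed when $w_n=x_n$, this gives

$$\langle d_n,g_n\rangle\ge-\langle d_n,F(x_n)+J(p_n)\rangle\ge0. \tag{10}$$

Next, $F(w_n)\to F(z)$ for some $z\in S$. In cases (ii) and (iii) this is the continuity of $F$. In case (i), $F$ is constant on $S$: adding the inequalities (1) for $z,z'\in S$ gives $\langle z-z',F(z)-F(z')\rangle\le0$, so $F(z)=F(z')$.

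Since $\|J(p_n)\|=\|p_n\|\to0$, it follows that $g_n\to-F(z)\in\operatorname{int}K$. Thus for each large $n$ there is $t>0$ with $g_n+tJ(d_n)\in K$. By (9) and (10),
$$0\ge\langle d_n,g_n+tJ(d_n)\rangle\ge t\|d_n\|^2 .$$
Therefore $d_n=0$, that is, $x_n\in S$. $\square$

Conditions (i)–(iii) cannot be replaced by monotonicity alone, even for a linear mapping on $\mathbf R^3$.

**Example 1** In Euclidean $\mathbf R^3$, let
$$D=\{(a,b):a>0,\ ab\ge1\},\qquad C=D\times[0,\infty),\qquad F(a,b,t)=(0,-t,b).$$
The mapping $F$ is skew-symmetric, hence monotone. Every point $(a,b,0)\in C$ solves (1). A point $(a,b,t)\in C$ with $t>0$ does not, as the choice $y=(a,b,0)$ shows. So $S=D\times\{0\}$.

At every $z\in S$ we have $T_C(z)\cap N_S(z)=\{(0,0)\}\times[0,\infty)$. Hence $K=\mathbf R^2\times(-\infty,0]$, and (8) holds because $b>0$ on $D$. The points $x_n=(n,1/n,1/n)$ lie in $C\setminus S$, although $\|p(x_n)\|\le\|F(x_n)\|\to0$ by Lemma 1.

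**Remark 1** In Example 1 there is no $\alpha>0$ such that $\langle v,F(z)\rangle\ge\alpha\|v\|$ for all $z\in S$ and all $v\in T_C(z)\cap N_S(z)$. The proof of [2, Theorem 4.2] uses such a constant. The example shows that its existence must be taken as a hypothesis of that theorem, and cannot be deduced from (8) and monotonicity.

## 5 Applications

In this section $F$ is monotone and continuous, and (8) holds. The operator $F+N_C$, with empty values outside $C$, is maximal monotone, and its resolvents are everywhere defined [16]. That is, for $x\in E$ and $r>0$ there is a unique $y=J_r(x)\in C$ with

$$\frac{J(x)-J(y)}{r}\in F(y)+N_C(y). \tag{11}$$

By (6), this is equivalent to $y=\Pi_C(J^*(J(x)-rF(y)))$, which is the form used in [12].

The next lemma is the usual resolvent inequality (see [8]) with one extra term, supplied by weak sharpness.

**Lemma 3** *For each $z\in S$ there is $\alpha>0$ such that, for all $x\in E$, $r>0$ and $y=J_r(x)$,*

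$$\phi(z,y)+\phi(y,x)+2r\alpha\|y-P_S(y)\|\le\phi(z,x). \tag{12}$$

*Proof* Choose $\alpha>0$ with $-F(z)+h\in K$ whenever $\|h\|\le\alpha$. Then (9) gives $\langle y-P_S(y),F(z)\rangle\ge\alpha\|y-P_S(y)\|$. Also $\langle P_S(y)-z,F(z)\rangle\ge0$ by (1). Using (11), monotonicity and the sum of these two inequalities, we obtain
$$\frac1r\langle y-z,J(x)-J(y)\rangle\ge\langle y-z,F(y)\rangle\ge\langle y-z,F(z)\rangle\ge\alpha\|y-P_S(y)\|.$$
Now apply (3). $\square$

We first consider the proximal point algorithm.

**Theorem 2** *Suppose that the norms of $E$ and $E^*$ are Fréchet differentiable, that $F:C\to E^*$ is monotone and continuous, and that (8) holds. Let $x_1\in E$ and $x_{n+1}=J_{r_n}(x_n)$, where $r_n>0$ and $\liminf_n r_n>0$. Then $x_n\in S$ for all sufficiently large $n$.*

*Proof* Put $z_n:=P_S(x_n)$. By (12), the sequence $\{\phi(z,x_n)\}$ is nonincreasing for every $z\in S$, so $\{x_n\}$ is bounded by (2). Summing (12) for one fixed $z$ gives $\sum_n r_n\|x_{n+1}-z_{n+1}\|<\infty$. Hence $x_n-z_n\to0$. Since $\phi(x_n,x_n)=0$, (4) gives $\phi(z_n,x_n)\to0$.

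As $E^*$ is reflexive and $J$ is onto, some subsequence $\{J(x_{m_k})\}$ converges weakly to $J(\bar x)$ for some $\bar x\in E$. The norm of $E^*$ is weakly lower semicontinuous, so for each $n$,
$$\phi(z_n,\bar x)\le\liminf_{k\to\infty}\phi(z_n,x_{m_k})\le\phi(z_n,x_n).$$
By Lemma 2, $z_n\to\bar x$. Thus $\bar x\in S$ and $x_n\to\bar x$ strongly.

Finally, Lemma 1, (11) and the continuity of $J$ give
$$\|p(x_{n+1})\|\le\frac{\|J(x_n)-J(x_{n+1})\|}{r_n}\to0 .$$
Theorem 1(iii), applied to $\{x_n\}_{n\ge2}$, completes the proof. $\square$

**Remark 2** Theorem 2 contains [12, Theorem 2], where $E$ is uniformly convex and uniformly smooth and one assumes in addition that $F$ is paramonotone or that $\{x_n\}$ converges strongly. The Hilbert space case of Theorem 2 is due to Matsushita and Xu [13]. The second paragraph of the proof adapts a familiar Hilbert space fact [3]: a sequence that is Fejér monotone with respect to a closed convex set converges strongly if its distance to the set tends to zero.

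We next keep the initial point fixed and let the parameter grow. The following is [12, Theorem 4], with the terminal point identified. The proof in [12] relies on Reich's convergence theorem for resolvents [15], which Lemma 3 allows us to avoid.

**Theorem 3** *Suppose that $E$ is smooth, that the norm of $E^*$ is Fréchet differentiable, that $F:C\to E^*$ is monotone and continuous, and that (8) holds. Let $x\in E$ and $x_n=J_{r_n}(x)$, where $0<r_n\to\infty$. Then $x_n=\Pi_S(x)\in S$ for all sufficiently large $n$.*

*Proof* Put $z:=\Pi_S(x)$ and $z_n:=P_S(x_n)$. By (12),

$$\phi(x_n,x)+2r_n\alpha\|x_n-z_n\|\le\phi(z,x). \tag{13}$$

So $\{x_n\}$ is bounded and $x_n-z_n\to0$. Using (3) with (6), then (13), and then (4), we get
$$\phi(z_n,z)\le\phi(z_n,x)-\phi(z,x)\le\phi(z_n,x)-\phi(x_n,x)\to0 .$$
By Lemma 2, $z_n\to z$. By Lemma 1 and (11), $\|p(x_n)\|\le(\|x\|+\|x_n\|)/r_n\to0$. Theorem 1(ii) now gives $x_n\in S$ for all large $n$. For these $n$, (13) shows that $x_n$ minimizes $\phi(\cdot,x)$ over $S$, so $x_n=z$. $\square$

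## References

1. Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Marcel Dekker, New York (1996)
2. Al-Homidan, S., Ansari, Q.H., Nguyen, L.V.: Finite convergence analysis and weak sharp solutions for variational inequalities. Optim. Lett. **11**, 1647–1662 (2017). Statements and numbering are cited from arXiv:1705.03271
3. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
4. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
5. Calamai, P.H., Moré, J.J.: Projected gradient methods for linearly constrained problems. Math. Program. **39**, 93–116 (1987)
6. Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)
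7. Hu, Y.H., Song, W.: Weak sharp solutions for variational inequalities in Banach spaces. J. Math. Anal. Appl. **374**, 118–132 (2011)
8. Kamimura, S., Kohsaka, F., Takahashi, W.: Weak and strong convergence theorems for maximal monotone operators in a Banach space. Set-Valued Anal. **12**, 417–429 (2004)
9. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
10. Marcotte, P., Zhu, D.L.: Weak sharp solutions of variational inequalities. SIAM J. Optim. **9**, 179–189 (1998)
11. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Fr. Inform. Rech. Opér. **4**, 154–158 (1970)
12. Matsushita, S., Xu, L.: Finite convergence of the proximal point algorithm for variational inequality problems. Set-Valued Var. Anal. **21**, 297–309 (2013)
13. Matsushita, S., Xu, L.: On finite convergence of iterative methods for variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **161**, 701–715 (2014)
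14. Patriksson, M.: Unified framework of descent algorithms for nonlinear programs and variational inequalities. Ph.D. Thesis, Linköping Institute of Technology (1993)
15. Reich, S.: Constructive techniques for accretive and monotone operators. In: Lakshmikantham, V. (ed.) Applied Nonlinear Analysis, pp. 335–345. Academic Press, New York (1979)
16. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
17. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
18. Takahashi, W.: Nonlinear Functional Analysis. Yokohama Publishers, Yokohama (2000)
19. Wang, R., Zhao, W., Song, D., Hu, Y.: The augmented weak sharpness of solution sets in equilibrium problems. arXiv:2401.06351 (2024)
20. Xiu, N., Zhang, J.: On finite convergence of proximal point algorithms for variational inequalities. J. Math. Anal. Appl. **312**, 148–158 (2005)
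21. Zhou, J., Wang, C.: A note on finite termination of iterative algorithms in mathematical programming. Oper. Res. Lett. **36**, 715–717 (2008)
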